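# Exact Inference in Graphs from the Degree-4 Sum-of-Squares Hierarchy at Logarithmic Edge Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems ask for binary node labels given one noisy comparison on each edge of a graph. Bello, Ke and Honorio related the success of the degree-4 sum-of-squares (SoS) relaxation for this task to a choice of edge weights on the Johnson and Kneser graphs, and bounded the resulting algebraic connectivity by a Cheeger-type inequality for signed graphs. We prove that suitable weights exist without any expansion assumption. For every fixed noise level below $1/2$, the relaxation recovers the labels exactly, with high probability, on every $n$-node graph whose edge connectivity is at least a constant times $\log n$. No estimator can improve this order, and the basic semidefinite relaxation can fail at edge connectivity $\sqrt{n/\log n}$. The algebraic connectivity of our certificate is linear in the Cheeger constant, up to a factor $\sqrt{\log n}$, with no penalty for negative edges. The main step extends Karger's concentration theorem for cuts to all metrics of negative type.

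## 1 Introduction

In image segmentation, community detection and related tasks, the data compare neighboring nodes of a graph, and the goal is to label each node. If $X\in\{-1,0,1\}^{n\times n}$ records the observed agreements and disagreements, a natural estimate solves

$$\max_{y\in\{\pm1\}^n} y^\top Xy. \tag{1}$$

This problem is NP-hard. We study it in the model of Globerson et al. [13], where each comparison is flipped independently with probability $p<1/2$. The statistical side is governed by the edge connectivity $k$, that is, the size of a minimum cut [11]. By Karger's theorem on cuts [15], problem (1) returns the true labels with high probability once $k\gtrsim(1-2p)^{-2}\log n$.

Known guarantees for convex relaxations on general graphs need more. For the semidefinite programming (SDP) relaxation, Abbe et al. [1] assume a spectral gap. Bello and Honorio [5] assume $\phi^4/\deg_{\max}^3\gtrsim_p\log n$, where $\phi$ is the Cheeger constant, and Zheng and Honorio [21] recently obtained similar rates for a spectral method. A standard matrix Chernoff argument covers graphs whose edges all have effective resistance $\lesssim_p 1/\log n$. Each of these conditions forces $k\gtrsim\log n$, and each can fail when $k$ is polynomial in $n$.

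Makarychev et al. [17] showed that the SDP with triangle inequalities is exact if, in every cut, correct edges outnumber corrupted ones by more than the worst $\ell_1$ distortion of metrics of negative type. That distortion has order $\sqrt{\log n}$ [10, 18], so their result applies only when $p=O(1/\sqrt{\log n})$. Other algorithms use a special geometry [12], or first split the graph into expanders [14].

Bello, Ke and Honorio [6] considered the degree-4 SoS relaxation. They wrote its dual matrix as the Laplacian of a signed graph on pairs of nodes, with free weights on the Johnson and Kneser graphs. Their main theorem states that a signed graph $H$, with positive part $H^+$ and negative part $H^-$, satisfies

$$\lambda_2(L^H)\ \ge\ \frac{\phi(H^+)^2}{2\deg^{H^+}_{\max}}+2\,\mathrm{mincut}(H^-). \tag{2}$$

They apply (2) to the expected dual matrix, leave the weights to be chosen, and exhibit the gain over the SDP numerically. Ke and Honorio [16] later gave another signed Cheeger inequality. To our knowledge, no relaxation of (1) at a fixed level of the hierarchy was known to succeed, for constant $p$, under a logarithmic bound on $k$ alone.

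**Contributions.**

- For fixed $p<1/2$, we prove that degree-4 SoS achieves exact recovery with high probability on every graph with $k\ge C(p)\log n$ (Theorem 3). The proof bounds the algebraic connectivity of the random dual matrix itself, and the bound has no negative term.
- For arbitrary signed graphs, we show that optimizing the Johnson and Kneser weights improves both terms of (2) (Theorem 1).
- We show that the order $\log n$ is optimal, and that the SDP can fail at $k\asymp\sqrt{n/\log n}$ (Section 4).

The main new ingredient is Theorem 2, a concentration inequality that is uniform over metrics of negative type. Our constants are large and are not optimized.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n\ge5$. The letters $c,C$ denote positive universal constants, and $\oplus$ denotes symmetric difference.

A signed graph $H$ is given by a symmetric weight matrix $W^H$ with zero diagonal. For any such matrix $M$, let $L(M)=\mathrm{diag}(M\mathbf 1)-M$, and put $L^H=L(W^H)$. We measure algebraic connectivity by

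$$\lambda_\perp(L)=\min_{v\perp\mathbf 1,\ \|v\|=1}v^\top Lv .$$

If $\lambda_\perp(L)>0$, then $L\succeq0$, its kernel is spanned by $\mathbf 1$, and $\lambda_\perp(L)$ is the second smallest eigenvalue $\lambda_2(L)$.

For $T\subset[n]$, let $\omega_H(\partial T)=\sum_{i\in T,j\notin T}W^H_{ij}$. Then $\mathrm{mincut}(H)$ is the minimum of $\omega_H(\partial T)$ over nonempty proper subsets, and $\phi(H)=\min_{0<|T|\le n/2}\omega_H(\partial T)/|T|$.

**Problem definition.** Let $G=([n],E)$ be a known connected simple graph with edge connectivity $k$, and let $y^*\in\{\pm1\}^n$ be unknown. For each edge $e=ij$ we observe $X_{ij}=s_ey_i^*y_j^*$, where the signs $s_e$ are independent and $\mathbb P[s_e=-1]=p\in(0,1/2)$. All other entries of $X$ are zero. We put $\epsilon=1-2p$, and write $G_s$ for the graph $G$ with edge weights $s_e$.

### 2.1 Semidefinite Programming Relaxation

The basic relaxation of (1) is

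$$\max\ \langle X,Y\rangle\quad\text{subject to}\quad Y\succeq0,\quad Y_{ii}=1. \tag{3}$$

It achieves exact recovery if $y^*y^{*\top}$ is its only optimizer. It can be tightened by the triangle inequalities $z_iz_jY_{ij}+z_jz_lY_{jl}+z_iz_lY_{il}\ge-1$, for all distinct $i,j,l$ and all signs $z_i,z_j,z_l$.

### 2.2 Sum-of-Squares Hierarchy

The degree-4 relaxation maximizes $\sum_{i,j}X_{ij}Y_{\{i\},\{j\}}$ over positive semidefinite matrices indexed by the subsets of $[n]$ of size at most two. The diagonal entries equal $1$, and $Y_{P,P'}$ depends only on $P\oplus P'$.

Bello et al. [6] work with the block indexed by $\mathcal P=\binom{[n]}2$. For a symmetric $n\times n$ matrix $A$, define its level-2 version on $\mathcal P\times\mathcal P$ by $A^{(2)}_{P,P'}=A_{ij}$ if $P\oplus P'=\{i,j\}$, and $A^{(2)}_{P,P'}=0$ otherwise. Their program is

$$\max\ \frac{\langle X^{(2)},\widetilde Y\rangle}{n-2}\quad\text{subject to}\quad\widetilde Y\succeq0,\quad\widetilde Y_{P,P}=1,\quad\widetilde Y_{P,P'}\text{ depends only on }P\oplus P'. \tag{4}$$

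It achieves exact recovery if its only optimizer is $y^{(2)}y^{(2)\top}$, where $y^{(2)}_{\{i,j\}}=y_i^*y_j^*$.

**Remark 1.** The $\mathcal P$-block of a feasible degree-4 matrix is feasible for (4), with the same objective value. So exact recovery by (4) implies that every optimizer of the full degree-4 relaxation has $Y_{\{i\},\{j\}}=y_i^*y_j^*$. Program (4) is in fact strictly weaker (Appendix B), and we prove our results for it.

## 3 On Exact Recovery at Logarithmic Edge Connectivity

### 3.1 The Dual Problem

Two distinct pairs are adjacent in the Johnson graph if they intersect, and in the Kneser graph otherwise. As observed in [6], the dual variables of (4) are weights on these two graphs.

**Definition 1 (Admissible weights).** A symmetric matrix $W$ on $\mathcal P\times\mathcal P$ with zero diagonal is *admissible* if $\sum_{P\oplus P'=S}W_{P,P'}=0$ for every set $S$ of size two or four.

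**Definition 2 (Level-2 connectivity).** For a signed graph $H$ on $[n]$, let

$$\gamma(H)=\sup_{W\text{ admissible}}\lambda_\perp\Big(L\big((W^H)^{(2)}+W\big)\Big).$$

For $H=G_s$, the Laplacian in this definition is the dual matrix $\widetilde\Lambda$ of [6], up to the factor $n-2$ and conjugation by $\mathrm{diag}(y^{(2)})$. Their optimality criterion reads as follows.

**Proposition 1** ([6]). *If $\gamma(G_s)>0$, then (4) achieves exact recovery.*

The proofs of this and all later statements are in Appendix A.

### 3.2 The Relation between Level-2 Connectivity and Metrics of Negative Type

We obtain the weights by duality. Call a family of vectors $(v_P)_{P\in\mathcal P}$ a *configuration* if

- $\sum_Pv_P=0$ and $\sum_P\|v_P\|^2=n-2$, and
- $\|v_P-v_{P'}\|^2=D(P\oplus P')$ for some function $D$.

A configuration induces the array $d_{ij}=D(\{i,j\})$, with $d_{ii}=0$. Let $\mathcal D$ be the set of all induced arrays.

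**Proposition 2.** *For every signed graph $H$, we have $\gamma(H)=\min_{d\in\mathcal D}\sum_{i<j}W^H_{ij}d_{ij}$.*

**Definition 3 (Negative type).** The convex cone $\mathcal N$ consists of the arrays $d_{ij}=\|f_i-f_j\|^2$, for Euclidean vectors $f_1,\dots,f_n$, that satisfy $d_{ij}\le d_{il}+d_{lj}$ for all $i,j,l$.

For any array, write $d(E)=\sum_{e\in E}d_e$. The next lemma compares $\mathcal D$ with $\mathcal N$.

**Lemma 1.** *Let $d\in\mathcal D$.*

*(a) There is $d'\in\mathcal N$ with $d/4\le d'\le45d$ entrywise.*

*(b) If $G$ has minimum degree at least $4$, then $d=d'-d''$ for some $d',d''\in\mathcal N$ with $d'(E)+d''(E)\le113\,d(E)$.*

### 3.3 A Linear Cheeger-Type Lower Bound and the Recovery Theorem

Our first bound is deterministic. It follows from Lemma 1(a) and the theorems of Arora, Rao and Vazirani [4] and Caputo, Liggett and Richthammer [9].

**Theorem 1.** *Every signed graph $H$ on $[n]$ satisfies*

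$$\gamma(H)\ \ge\ \max\Big\{\lambda_2(L^{H^+}),\ \frac{c\,\phi(H^+)}{\sqrt{\log n}}\Big\}+2\min_{|T|=2}\omega_{H^-}(\partial T).$$

*If $\phi(H)\ge0$, then also $\gamma(H)\le4\phi(H)$.*

The first term is at least the first term of (2), by the usual Cheeger inequality. On a cycle it is larger by a factor of order $n/\sqrt{\log n}$. The second term is at least the second term of (2), since it involves only two-element sets.

On a poor expander with random noise, even this negative term can exceed the positive one. We therefore use the randomness of the corrupted edges.

**Theorem 2.** *Let $G$ have edge connectivity $k$, let $(s_e)_{e\in E}$ be any independent random variables in $[-1,1]$, and let $0<\eta<1$. If $k\ge C\eta^{-2}\log(2/\eta)\log n$, then with probability at least $1-2e^{-\eta^2k/32}$,*

$$\Big|\sum_{e\in E}(s_e-\mathbb Es_e)\,d_e\Big|\le\eta\,d(E)\qquad\text{for all }d\in\mathcal N.$$

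For cut metrics this is Karger's theorem [15], which does not need the factor $\log(2/\eta)$. His proof counts cuts, and transferring its conclusion to $\mathcal N$ through an $\ell_1$ embedding loses the distortion. Our proof adds a concave regularizer of size $O(\log n/k)$ to the objective, and shows that changing one sign barely changes the length of that edge in the maximizer.

Several ingredients have precedents. Deducing concentration from the stability of a regularized optimizer is standard in learning theory [8]. Square-root matrix regularizers were used for sparsification in [2]. Anari and Oveis Gharan [3] used ball growing in $k$-edge-connected graphs to control the singular values of an embedding. Their work, and the recent proof of the strong thin tree conjecture [19], reduce effective resistances on a well-connected subset of the edges. Theorem 2 must control the noise on all edges.

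We now state the main result.

**Theorem 3.** *Let $0<\eta<\epsilon=1-2p$, and suppose that $G$ has edge connectivity*

$$k\ \ge\ C\,\eta^{-2}\log(2/\eta)\,\log n.$$

*Then, with probability at least $1-2e^{-c\eta^2k}$, both of the following hold.*

*(a) We have $(\epsilon-\eta)\gamma(G)\le\gamma(G_s)\le(\epsilon+\eta)\gamma(G)$. In particular,*

$$(\epsilon-\eta)\max\Big\{\lambda_2(L^G),\ \frac{c\,\phi(G)}{\sqrt{\log n}}\Big\}\ \le\ \gamma(G_s)\ \le\ 4(\epsilon+\eta)\,\phi(G).$$

*(b) Exact recovery is achieved by (4), by the full degree-4 relaxation, and by (3) with triangle inequalities.*

Taking $\eta=\epsilon/2$, exact recovery holds with high probability whenever $k\ge C\epsilon^{-2}\log(2/\epsilon)\log n$.

**Remark 2.** By Proposition 2, $\gamma$ is nondecreasing in each edge weight. So recovery by (4) persists if an adversary, after seeing the noise, repairs corrupted edges or adds correct observations.

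## 4 Examples

The first example shows that no estimator can work under a connectivity assumption of smaller order.

**Proposition 3.** *If $G$ is $k$-regular and $y^*$ is uniform, every estimator returns $\pm y^*$ with probability at most $(1-p^k)^{n/(k+1)}$.*

For fixed $p$, this bound tends to zero when $k\le\log n/(2\log(1/p))$. Powers of cycles are $k$-regular and $k$-edge-connected, so the order $\log n$ in Theorem 3 is optimal. This obstruction is well known, and sharper forms appear in [1, 11].

The second example separates degree 4 from degree 2. It is in the spirit of the high-resistance graphs in [3]. Take cliques on $q+1$ nodes, called layers and numbered $0,1,\dots,r(q+2)$. Join consecutive layers by perfect matchings. For each $i\in[r]$, add one *chord* between layers $(i-1)(q+2)$ and $i(q+2)$.

**Proposition 4.** *This graph has edge connectivity at least $q$, and $y^*y^{*\top}$ is optimal for (3) with probability at most $(1-p)^r$.*

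Take $r=\lceil\log q\rceil$, so that $q\asymp\sqrt{n/\log n}$. For every fixed $p\in(0,1/2)$, the SDP fails with probability tending to one. By Theorem 3, the degree-4 relaxation succeeds with probability $1-e^{-\Omega(q)}$, although $\phi(G)\to0$.

## 5 Concluding Remarks

For fixed noise, the edge connectivity that guarantees exact recovery on all graphs has order $\log n$, both for maximum likelihood and for degree-4 SoS. For degree 2 it is at least $n^{1/2-o(1)}$. Thus the second level is the first one that attains the statistically optimal order.

We have not determined the optimal dependence on $p$. As $p\to1/2$, our condition exceeds the one for maximum likelihood by a factor of order $\log(2/\epsilon)$. As $p\to0$, it does not improve beyond $C\log n$.

## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 1

Conjugation by $\mathrm{diag}(y^{(2)})$ preserves the feasible set of (4), so we may assume $y^*=\mathbf 1$. Choose an admissible $W$ such that $M=X^{(2)}+W$ has $\lambda_\perp(L(M))>0$. Every feasible $\widetilde Y$ has unit diagonal and is orthogonal to $W$. Hence

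$$\langle X^{(2)},\mathbf 1\mathbf 1^\top-\widetilde Y\rangle=\langle M,\mathbf 1\mathbf 1^\top-\widetilde Y\rangle=\langle L(M),\widetilde Y\rangle\ge0.$$

Equality forces the range of $\widetilde Y$ into the span of $\mathbf 1$, and then $\widetilde Y=\mathbf 1\mathbf 1^\top$. ∎

### A.2 Proof of Proposition 2

We have $\lambda_\perp(L)=\min_Q\langle L,Q\rangle$, where $Q$ ranges over the compact convex set $\{Q\succeq0:Q\mathbf 1=0,\ \mathrm{Tr}\,Q=1\}$. By Sion's minimax theorem,

$$\gamma(H)=\min_Q\ \sup_W\ \big\langle L((W^H)^{(2)}+W),Q\big\rangle.$$

Write $(n-2)Q$ as the Gram matrix of vectors $v_P$. For any $M$,

$$\langle L(M),Q\rangle=\frac1{n-2}\sum_{\{P,P'\}}M_{P,P'}\|v_P-v_{P'}\|^2.$$

The admissible matrices form a linear space. So the supremum is infinite unless $\|v_P-v_{P'}\|^2$ depends only on $P\oplus P'$, that is, unless $(v_P)$ is a configuration. Configurations exist, for instance a regular simplex.

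For a configuration, $W$ contributes zero. Exactly $n-2$ unordered pairs $\{P,P'\}$ have $P\oplus P'=\{i,j\}$, so the value is $\sum_{i<j}W^H_{ij}d_{ij}$. ∎

### A.3 Proof of Lemma 1

For each $l$, the vectors $v_{\{i,l\}}$ show that $d$ is squared Euclidean on $[n]\setminus\{l\}$. In particular, $\sqrt d$ satisfies the triangle inequality.

**An approximate triangle inequality.** We use the identity

$$\|x+x'-z-z'\|^2=\|x-z\|^2+\|x-z'\|^2+\|x'-z\|^2+\|x'-z'\|^2-\|x-x'\|^2-\|z-z'\|^2 .$$

For distinct $a,b,i,j$, it gives

$$\|(v_{ai}-v_{bi})+(v_{bj}-v_{aj})\|^2=2d_{ab}+2d_{ij}-2D(abij).$$

The left side lies in $[0,4d_{ab}]$, so $|D(abij)-d_{ij}|\le d_{ab}$. For distinct $a,b,i,j,l$, the identity also gives

$$0\le\|v_{ab}+v_{ij}-v_{il}-v_{jl}\|^2=D(abil)+D(abjl)+d_{jl}+d_{il}-D(abij)-d_{ij}.$$

Combining the two facts,

$$d_{ij}\le d_{il}+d_{lj}+\tfrac32d_{ab}. \tag{5}$$

**Part (a).** Let $\{a,b\}$ minimize $d_{ab}$. On $U=[n]\setminus\{a,b\}$, define $d'$ by adding $\frac32d_{ab}$ to every off-diagonal entry of $d$. By (5), $d'$ has negative type on $U$, and $d\le d'\le\frac52d$ there.

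We add the remaining points one at a time. Suppose $\alpha d\le d'\le\beta d$ on the current set, with $\alpha\le1$. For a new point $x$, let $x'$ be its nearest point in that set, and put $d'_{xu}=d_{xx'}+d'_{x'u}$. This preserves negative type: place $x$ at $x'$, and then move it in a new orthogonal direction.

We have $d_{xu}\le2(d_{xx'}+d_{x'u})$, $d_{xx'}\le d_{xu}$, and $d_{x'u}\le4d_{xu}$. So the constants $(\alpha,\beta)$ become $(\alpha/2,1+4\beta)$. Two steps take $(1,\frac52)$ to $(\frac14,45)$.

**Part (b).** Let $r_i$ be the fourth smallest value of $d_{ij}$ among the neighbors $j$ of $i$ in $G$. Then

$$\deg(i)\,r_i\le4(\deg(i)-3)\,r_i\le4\sum_{e\ni i}d_e.$$

Put $h_{ij}=r_i+r_j$ for $i\ne j$, and $h_{ii}=0$. This is a nonnegative combination of cut metrics, so $h\in\mathcal N$. Also $h(E)=\sum_i\deg(i)r_i\le8d(E)$. It suffices to show that $d+7h\in\mathcal N$, since we can then take $d'=d+7h$ and $d''=7h$.

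Let $i,j,l$ be distinct, and let $x$ be one of them. Two of the four nearest neighbors of $x$, say $a$ and $b$, lie outside $\{i,j,l\}$, and $d_{ab}\le4r_x$. By (5),

$$d_{ij}\le d_{il}+d_{lj}+6\min\{r_i,r_j,r_l\}. \tag{6}$$

Since $h_{il}+h_{lj}-h_{ij}=2r_l$, the array $d+7h$ satisfies the triangle inequality.

By Schoenberg's criterion, it is squared Euclidean if $z^\top(d+7h)z\le0$ for every $z\perp\mathbf 1$. Fix such a $z$, choose $l$ minimizing $r_l|z_l|$, and let $l'$ be a nearest neighbor of $l$. By (6), $|d_{lu}-d_{l'u}|\le7r_l$ for all $u$.

The vector $z'=z-z_l(\mathbf e_l-\mathbf e_{l'})$ is orthogonal to $\mathbf 1$ and vanishes at $l$, so $z'^\top dz'\le0$. Also $\|z'\|_1\le\|z\|_1$. Therefore

$$z^\top dz\le z_l(\mathbf e_l-\mathbf e_{l'})^\top d\,(z+z')\le14\,r_l|z_l|\,\|z\|_1\le14\sum_ir_iz_i^2=-7z^\top hz.\qquad∎$$

### A.4 Proof of Theorem 1

We use two published results about a graph $F$ on $[n]$ with nonnegative weights.

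- The symmetric exclusion process on $F$ has the same spectral gap as the random walk [9]. For two particles, this says that $\lambda_2(L((W^F)^{(2)}))=\lambda_2(L^F)$.
- The relaxation of uniform sparsest cut over $\mathcal N$ has integrality gap $O(\sqrt{\log n})$ [4]. Thus every $d'\in\mathcal N$ satisfies $\sum_{i<j}W^F_{ij}d'_{ij}\ge\frac{c_0\,\phi(F)}{n\sqrt{\log n}}\sum_{i<j}d'_{ij}$, for a universal $c_0>0$.

**Lower bound.** Fix $d\in\mathcal D$. By Proposition 2 and the choice $W=0$, every weight matrix $A$ satisfies

$$\sum_{i<j}A_{ij}d_{ij}\ge\lambda_\perp(L(A^{(2)})). \tag{7}$$

For $A=W^{H^+}$, the right side is $\lambda_2(L^{H^+})$. For the complete graph, (7) gives $\sum_{i<j}d_{ij}\ge n$. With $d'$ from Lemma 1(a), it follows that

$$\sum_{i<j}W^{H^+}_{ij}d_{ij}\ge\frac1{45}\sum_{i<j}W^{H^+}_{ij}d'_{ij}\ge\frac{c_0\,\phi(H^+)}{180\sqrt{\log n}}.$$

For $A=W^{H^-}$, the row of $A^{(2)}$ indexed by $T$ has nonpositive entries with sum $\omega_{H^-}(\partial T)$. By Gershgorin's theorem, the right side of (7) is at least $2\min_{|T|=2}\omega_{H^-}(\partial T)$. Add the positive and negative parts, and apply Proposition 2.

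**Upper bound.** Let $T$ attain $\phi(H)$. Put $m=|T|(n-|T|)$ and $\beta=m/\binom n2$. The scalars

$$v_P=\alpha\big(\mathbb 1[|P\cap T|=1]-\beta\big),\qquad\text{where }\alpha^2m(1-\beta)=n-2,$$

form a configuration. It induces $\alpha^2$ times the cut metric of $T$. Since $1-\beta\ge\frac{n-2}{2(n-1)}$ and $m\ge n|T|/2$, we have $\alpha^2\le4/|T|$. Hence $\gamma(H)\le\alpha^2\omega_H(\partial T)\le4\phi(H)$. ∎

### A.5 Proof of Theorem 2

Let $\mathcal B=\{d\in\mathcal N:d(E)=1\}$. By Menger's theorem, any two nodes are joined by $k$ edge-disjoint paths. Hence

$$d_{uv}\le1/k\qquad\text{for all }d\in\mathcal B\text{ and all }u,v, \tag{8}$$

and $\mathcal B$ is compact and convex. The main task is to bound

$$\mathcal R=\mathbb E\max_{d\in\mathcal B}\sum_e\xi_ed_e,$$

where the $\xi_e$ are independent uniform signs.

Let $d^0\in\mathcal B$ have all off-diagonal entries equal to $1/|E|$. To avoid singular matrices, we work on $\mathcal B_\rho=(1-\rho)\mathcal B+\rho d^0\subset\mathcal B$ with $0<\rho<1$. No bound will depend on $\rho$.

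**An eigenbasis for each metric.** Use node $n$ as a root. For $d\in\mathcal B_\rho$ and $u,v\in[n-1]$, define

$$K_{uv}=\tfrac12(d_{un}+d_{vn}-d_{uv}),\qquad\nu_u=\frac1k\sum_{e\ni u}d_e,\qquad N=\mathrm{diag}(\nu).$$

Here $K$ is the Gram matrix of the vectors $f_u-f_n$. Both $K$ and $N$ are positive definite and linear in $d$, and $\sum_u\nu_u\le2/k$.

Diagonalize $N^{1/2}KN^{1/2}=\sum_j\sigma_j^2w_jw_j^\top$, with $\sigma_1\ge\dots\ge\sigma_{n-1}>0$. The functions $\psi_j=N^{-1/2}w_j$ form an orthonormal basis of $L^2(\nu)$. With the convention $\psi_j(n)=0$,

$$K=\sum_j\sigma_j^2\psi_j\psi_j^\top,\qquad d_{uv}=\sum_j\sigma_j^2\big(\psi_j(u)-\psi_j(v)\big)^2\quad\text{for }u,v\in[n].$$

**Lemma 2.** *For every $u\in[n]$ and $t>0$, we have $\sum_j\min\{\sigma_j,t\}^2\psi_j(u)^2\le4t$.*

*Proof.* The sum is at most $d_{un}$, so assume $d_{un}>t$. Then the ball $B=\{v:d_{uv}\le t\}$ does not contain the root.

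Take $k$ edge-disjoint paths from $u$ to the root, and stop each at its first node outside $B$. By the triangle inequality, each stopped path has length greater than $t$. All its edges have an endpoint in $B$. Hence $\nu(B)\ge t$.

Let $\bar\psi_j$ be the $\nu$-average of $\psi_j$ over $B$. Jensen's inequality and Parseval's identity give, respectively,

$$\sum_j\sigma_j^2(\psi_j(u)-\bar\psi_j)^2\le t,\qquad\sum_jt^2\bar\psi_j^2=\frac{t^2}{\nu(B)}\le t.$$

The claim follows from $\psi_j(u)^2\le2(\psi_j(u)-\bar\psi_j)^2+2\bar\psi_j^2$. ∎

Integrating Lemma 2 against $\nu$, with $t=\sigma_j$, gives $j\sigma_j^2\le8\sigma_j/k$. Thus

$$\sigma_j\le\frac8{kj}. \tag{9}$$

**The regularizer.** Let $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1(d)=2\sum_j\sigma_j,\qquad\Phi_2(d)=\sum_{u<n}\nu_u\log\frac2{k\nu_u}.$$

Both functions are continuous on $\mathcal B_\rho$. The numbers $k\nu_u/2$ are part of a probability vector on $[n]$. Together with (9), this gives

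$$0\le\Phi\le\frac{16(1+\log n)+2\log n}k\le\frac{34\log n}k. \tag{10}$$

We use the classical variational formula for matrix fidelity (see [20]):

$$\Phi_1(d)=\min_{Z\succ0}\ \langle Z,K\rangle+\langle Z^{-1},N\rangle,\qquad\text{attained at }Z^{-1}=\sum_j\sigma_j\psi_j\psi_j^\top. \tag{11}$$

To verify it, write $Z=N^{1/2}TN^{1/2}$ and $\Sigma=\sum_j\sigma_jw_jw_j^\top$. The objective equals $2\,\mathrm{Tr}\,\Sigma+\|T^{1/2}\Sigma-T^{-1/2}\|_F^2$, which is minimized at $T=\Sigma^{-1}$.

The next lemma is a strong concavity property of $\Phi$ with respect to each single distance.

**Lemma 3.** *Let $m\ge1$ be an integer, let $0<\tau\le1/(256m)$, and put $\kappa=8\cdot2^{-m/2}+2^{26}m\tau$. For $d^+,d^-\in\mathcal B_\rho$ with midpoint $d$, let*

$$\Gamma=\Phi(d)-\tfrac12\big(\Phi(d^+)+\Phi(d^-)\big).$$

*Then for all $u\ne v$,*

$$\tfrac12|d^+_{uv}-d^-_{uv}|\le\Gamma/\tau+\kappa\,d_{uv}.$$

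*Proof.* Let $K,\nu,\sigma_j,\psi_j$ and the minimizer $Z$ in (11) refer to the midpoint $d$. The Gram matrices and measures of $d^\pm$ have the form $K\pm K'$ and $\nu\pm\delta$, where $-K\preceq K'\preceq K$ and $|\delta_x|<\nu_x$.

Put $\ell=d_{uv}$ and $b_0=\mathbf e_u-\mathbf e_v\in\mathbb R^{n-1}$, where $\mathbf e_n=0$. We must bound $|b_0^\top K'b_0|$. The coefficients $a_j=\psi_j(u)-\psi_j(v)$ satisfy

$$\sum_j\sigma_j^2a_j^2=\ell,\qquad\sum_j\min\{\sigma_j,t\}^2a_j^2\le16t\quad\text{for all }t>0, \tag{12}$$

where the second bound follows from Lemma 2.

*Step 1: discard the small scales.* Let $t_i=2^{-i}\ell$. Define the bands

$$S_0=\{j:\sigma_j>t_0\},\qquad S_i=\{j:t_i<\sigma_j\le2t_i\}\quad(1\le i\le m),$$

and let $S$ be their union. By (12),

$$\sum_{j\in S_i}\sigma_j^2a_j^2\le64t_i\quad(0\le i\le m),\qquad\sum_{j\notin S}\sigma_j^2a_j^2\le16t_m. \tag{13}$$

Set $b=\sum_{j\in S}a_jN\psi_j$. Then $\psi_j^\top b=a_j$ for $j\in S$, and $\psi_j^\top b=0$ otherwise. Writing $\|x\|_K^2=x^\top Kx$, we get

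$$|b_0^\top K'b_0-b^\top K'b|\le\|b_0-b\|_K\,\|b_0+b\|_K\le4\sqrt{t_m}\cdot2\sqrt\ell=8\cdot2^{-m/2}\ell. \tag{14}$$

*Step 2: three estimates.* Let $g=Z^{-1}b=\sum_{j\in S}\sigma_ja_j\psi_j$ and $R=b^\top Z^{-1}b=\sum_{j\in S}\sigma_ja_j^2$. We claim that

$$R\le128m,\qquad\sum_x\nu_xg(x)^2\le\ell,\qquad\sum_x\nu_xg(x)^4\le2^{25}\ell. \tag{15}$$

By (13), each of the $m+1$ bands contributes at most $64$ to $R$. The second bound is Parseval's identity and (12).

For the third, let $g_i=\sum_{j\in S_i}\sigma_ja_j\psi_j$. Lemma 2 gives $\sum_{j\in S_i}\psi_j(x)^2\le4/t_i$ for every $x$. By Cauchy–Schwarz and (13), $g_i(x)^2\le256$. Also $\|g_i\|_{L^2(\nu)}^2\le64t_i$, so $\|g_i\|_{L^4(\nu)}^4\le2^{14}t_i$. By the triangle inequality in $L^4(\nu)$,

$$\|g\|_{L^4(\nu)}^4\le2^{14}(1-2^{-1/4})^{-4}\,\ell\le2^{25}\ell.$$

*Step 3: perturb the minimizer.* Choose $\theta\in\{\tau,-\tau\}$ with $\theta\,b^\top K'b\le0$. Since $\tau R\le1/2$, the matrices $Z_\pm=Z\pm\theta bb^\top$ are positive definite. The Sherman–Morrison formula gives

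$$Z_\pm^{-1}=Z^{-1}\mp\frac{\theta}{1\pm\theta R}\,gg^\top.$$

Use $Z_\pm$ in (11) for $d^\pm$, and average the two bounds. This yields

$$\frac{\Phi_1(d^+)+\Phi_1(d^-)}2\le\Phi_1(d)-\tau|b^\top K'b|+\frac{\tau^2R\sum_x\nu_xg(x)^2-\theta\sum_x\delta_xg(x)^2}{1-\tau^2R^2}.$$

For the entropy, the inequality $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ on $(-1,1)$ gives

$$\frac{\Phi_2(d^+)+\Phi_2(d^-)}2\le\Phi_2(d)-\frac12\sum_x\frac{\delta_x^2}{\nu_x}.$$

We have $(1-\tau^2R^2)^{-1}\le\frac43$. Moreover, for each $x$,

$$\tfrac43\tau|\delta_x|\,g(x)^2\le\frac{\delta_x^2}{2\nu_x}+\tau^2\nu_xg(x)^4.$$

Combining these inequalities with (15),

$$\Gamma\ \ge\ \tau|b^\top K'b|-\tfrac43\cdot128\,m\tau^2\ell-2^{25}\tau^2\ell\ \ge\ \tau|b^\top K'b|-2^{26}m\tau^2\ell.$$

Divide by $\tau$ and use (14). ∎

**Bounding $\mathcal R$ by stability.** Fix $m$ and $\tau$ as in Lemma 3. For each $\xi\in\{\pm1\}^E$, fix a maximizer $d^\xi$ of

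$$\sum_e\xi_ed_e+\frac2\tau\Phi(d)\qquad\text{over }d\in\mathcal B_\rho.$$

Fix an edge $e$ and all signs other than $\xi_e$. Let $d^\pm$ be the maximizers for $\xi_e=\pm1$, let $d$ be their midpoint, and put $\Delta=\frac12(d_e^+-d_e^-)$.

Each of $d^\pm$ is at least as good as $d$ for its own objective. When these two inequalities are added, all edges other than $e$ cancel, leaving $2\Delta-4\Gamma/\tau\ge0$. Lemma 3 now gives $\Delta\le\Delta/2+\kappa d_e$, so $\Delta\le2\kappa d_e$.

The average of $\xi_ed^\xi_e$ over $\xi_e$ is $\Delta$, and the average of $d_e^\xi$ is $d_e$. Averaging over the other signs and summing over $e$, we obtain

$$\mathbb E\sum_e\xi_ed_e^\xi\le2\kappa\,\mathbb E\,d^\xi(E)=2\kappa.$$

By (10), the unregularized maximum over $\mathcal B_\rho$ exceeds $\sum_e\xi_ed_e^\xi$ by at most $68\log n/(\tau k)$. Letting $\rho\to0$,

$$\mathcal R\le16\cdot2^{-m/2}+2^{27}m\tau+\frac{68\log n}{\tau k}.$$

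Take $m=\lceil2\log_2(256/\eta)\rceil$ and $\tau=2^{-31}\eta/m$. The first two terms are at most $\eta/16$ each. The third is at most $\eta/8$ when the constant $C$ in the hypothesis is large enough. Hence $\mathcal R\le\eta/4$.

**From expectation to high probability.** Let

$$\Psi_\pm(s)=\max_{d\in\mathcal B}\ \pm\sum_e(s_e-\mathbb Es_e)d_e,$$

and let $s'$ be an independent copy of $s$. By symmetrization,

$$\mathbb E\Psi_\pm\le\mathbb E\max_{d\in\mathcal B}\sum_e\xi_e|s_e-s'_e|\,d_e\le2\mathcal R\le\eta/2.$$

The middle inequality uses $|s_e-s_e'|\le2$, and the fact that $\alpha\mapsto\mathbb E_\xi\max_d\sum_e\xi_e\alpha_ed_e$ is convex and even in each coordinate.

By (8), $\sum_ed_e^2\le1/k$ on $\mathcal B$. So $\Psi_\pm$ are convex and $k^{-1/2}$-Lipschitz. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ [7, Theorem 6.10]. Rescaling from $[-1,1]$ gives $\mathbb P[\Psi_\pm>\eta]\le e^{-\eta^2k/32}$.

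A union bound proves the claim on $\mathcal B$. Every nonzero element of $\mathcal N$ is a positive multiple of an element of $\mathcal B$, because $G$ is connected. ∎

### A.6 Proof of Theorem 3

For $C$ large enough, we have $k\ge4$, and Theorem 2 applies with $\eta/113$ in place of $\eta$. Assume that its conclusion holds. Since $\mathbb Es_e=\epsilon$, Lemma 1(b) gives

$$(\epsilon-\eta)\,d(E)\le\sum_es_ed_e\le(\epsilon+\eta)\,d(E)\qquad\text{for all }d\in\mathcal D.$$

Minimize over $\mathcal D$ and use Proposition 2. This proves the first claim of (a). The second follows from Theorem 1 applied to $G$.

Since $G$ is connected, (a) gives $\gamma(G_s)>0$. Proposition 1 and Remark 1 then give exact recovery by (4) and by the full degree-4 relaxation.

Finally, let $Y\ne y^*y^{*\top}$ be feasible for (3) and satisfy the triangle inequalities. Then $d_{ij}=2(1-y_i^*y_j^*Y_{ij})$ is a nonzero element of $\mathcal N$, and

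$$\langle X,y^*y^{*\top}-Y\rangle=\sum_es_ed_e\ge(\epsilon-\eta)\,d(E)>0.\qquad∎$$

### A.7 Proof of Proposition 3

Under the uniform prior, the maximum likelihood estimator (1) maximizes the probability of returning $\pm y^*$. It fails if all edges at some node are corrupted, since flipping that node strictly increases the objective. The graph has an independent set of size at least $n/(k+1)$. For the nodes of that set, these events are independent and have probability $p^k$ each. ∎

### A.8 Proof of Proposition 4

A cut that splits a layer contains at least $q$ edges of that layer. Any other cut contains a whole matching. So the edge connectivity is at least $q$.

Suppose that chord $i$ is corrupted. Let $x$ be constant on each layer. Let it equal $0$ up to layer $(i-1)(q+2)$, increase linearly to $1$ at layer $i(q+2)$, and equal $1$ afterwards. Only chord $i$ and $q+2$ of the matchings join nodes with different values. Therefore

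$$\sum_{uv\in E}s_{uv}(x_u-x_v)^2\le\frac{(q+1)(q+2)}{(q+2)^2}-1<0.$$

The matrix $Y_{uv}=y_u^*y_v^*\cos(t(x_u-x_v))$ is feasible for (3). For small $t>0$,

$$\langle X,Y-y^*y^{*\top}\rangle=-t^2\sum_{uv\in E}s_{uv}(x_u-x_v)^2+O(t^4)>0.$$

So $y^*y^{*\top}$ can be optimal only if none of the $r$ chords is corrupted. ∎

## Appendix B: Further Discussion on Program (4)

Proposition 1 of [6] states that (4) is equivalent to the full degree-4 relaxation. Only the direction in Remark 1 holds in general, which is why Lemma 1 is needed.

To see this, let $A_{\mathcal J}$ and $A_{\mathcal K}$ be the adjacency matrices of the Johnson and Kneser graphs. On their three common eigenspaces, their eigenvalues are

$$\Big(2(n-2),\ \tbinom{n-2}2\Big),\qquad\big(n-4,\ -(n-3)\big),\qquad(-2,\ 1).$$

Hence the matrix

$$\widetilde Y=I-\frac{A_{\mathcal J}}{n-2}+\frac{2A_{\mathcal K}}{(n-2)(n-3)}$$

has eigenvalue $0$ on the first two eigenspaces and a positive eigenvalue on the third. So it is feasible for (4).

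For $X=I-\mathbf 1\mathbf 1^\top$, its objective value is $n(n-1)/(n-2)>n$. In contrast, (3) has value at most $n$, and therefore so does the full degree-4 relaxation. Theorem 3 covers both programs.
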